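# A SHORT CONVERGENCE PROOF FOR THE BOUNDED ACTOR-CRITIC UNDER ε-GREEDY ACTION SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bounded Actor-Critic (AC) is a Reinforcement Learning algorithm for discounted Markov decision processes that needs no projection. Gosavi (2020) sketched a proof that, under ε-greedy action selection, it delivers an optimal policy with probability 1. That argument rests on the ordinary differential equation theory of asynchronous two-timescale schemes. This paper gives a complete proof in which one elementary lemma on real sequences is applied twice, first to the actor and then to the critic. The only outside results used are Bellman's optimality theorem and martingale convergence. The hypotheses are weaker than the original ones: the timescale ratio, even distribution, and ideal tapering assumptions are replaced by one condition that they imply. Explicit schedules satisfying the hypotheses are provided, and a one-state example shows that infinite exploration alone is not enough.

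## 1 INTRODUCTION

Actor-Critic (AC) algorithms (Barto et al. 1983) solve a Markov decision process (MDP) from simulated transitions by maintaining two tables. The critic estimates the values of states, and the actor ranks the actions. In the bounded AC of Lawhead and Gosavi (2019), each actor value is a running average of temporal-difference (TD) errors.

The main result of Gosavi (2020, Theorem 3) is that this algorithm, run with ε-greedy exploration that vanishes in the limit, delivers an optimal policy with probability 1 (*wp1*). The proof sketched there imports a boundedness result and a general two-timescale theorem (Borkar 2009). The latter requires Lipschitz driving maps and the global stability of two ordinary differential equations (ODEs). The Lipschitz requirement is a real obstacle, because the greedy action is a discontinuous function of the actor's values.

The proof given here needs none of this machinery. Three errors separate the algorithm from value iteration: simulation noise, movement of the critic while the actor learns, and imperfect choice of actions. All three are small in the same sense once they are *summed over a stretch of iterations*, so one scalar lemma removes them. Each table entry is analyzed with its own learning rates, which makes a separate treatment of asynchrony unnecessary. Only the value of the greedy action enters, so its discontinuity is harmless.

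Notation and earlier work are covered in Section 2, and the algorithm in Section 3. Section 4 shows by example that the learning rates must be matched to the exploration. Section 5 contains the proof (Subsections 5.1 and 5.2), followed by a comparison of its hypotheses with the original ones. Section 6 concludes.

## 2 BACKGROUND AND LITERATURE REVIEW

### 2.1 Preliminaries and Notation

- $\mathscr S$, $\mathscr A(i)$, $\mathscr A$: the finite sets of states, of actions allowed in state $i$, and of all actions
- $p(i,a,j)$, $r(i,a,j)$: the probability and the reward of moving from $i$ to $j$ under $a$
- $R$: the maximum of $|r(i,a,j)|$
- $\lambda\in[0,1)$: the discount factor
- $s_k$, $u_k$: the state and the action in iteration $k$
- $\mathscr F^k$: the history of states and actions up to and including $s_k$
- $P^k(i,a)$, $V^k(i)$: the actor's and the critic's values
- $\|\cdot\|$, $I(\cdot)$: the maximum norm and the indicator function

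For a vector $V$ indexed by the states, define

$$D_V(i,a)=\sum_{j}p(i,a,j)\,[r(i,a,j)+\lambda V(j)]-V(i),\qquad TV(i)=V(i)+\max_{a\in\mathscr A(i)}D_V(i,a).$$

Thus $D_V$ is the expected TD-error and $T$ is the Bellman operator. Directly from the definitions,

$$\|D_V-D_W\|\le 2\|V-W\|,\qquad \|TV-TW\|\le\lambda\|V-W\|. \tag{1}$$

### 2.2 Two Classical Results

**Theorem 1** (Puterman 1994, Chapter 6) The optimal value function $h^*$ is the unique solution of $Th=h$. Any stationary policy that selects a maximizer of $D_{h^*}(i,\cdot)$ in every state $i$ is optimal.

These maximizers will be called the optimal actions. The next statement is a special case of the convergence theorem for square-integrable martingales (Williams 1991, Section 12.13).

**Theorem 2** Let $\{\mathscr G^k\}$ be a filtration. Let $\gamma^k$ be $\mathscr G^k$-measurable and $w^k$ be $\mathscr G^{k+1}$-measurable, each taking finitely many values, with $\mathsf E[w^k|\mathscr G^k]=0$. If $\sum_k(\gamma^k)^2<\infty$ and $\sup_k\mathsf E[(w^k)^2|\mathscr G^k]<\infty$ *wp1*, then $\sum_k\gamma^kw^k$ converges *wp1*.

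### 2.3 Literature Review

Two-timescale analysis, including the device of viewing the slow iterate's motion as a perturbation of the fast recursion, is due to Borkar (1997). Konda and Borkar (1999) applied it to ACs, and Perkins and Leslie (2012) treated asynchronous schemes with set-valued dynamics. Bhatnagar et al. (2023) showed by the ODE method that a fast actor with a slow critic emulates value iteration. Their actor is projected and uses Boltzmann selection, and the conclusion is near-optimality. Tang et al. (2023) and Saha et al. (2026) analyze related value-and-advantage algorithms, which use a fixed behavior policy and, for control, a maximum inside the target. For the algorithm studied here, the sketch in Gosavi (2020) is the only earlier convergence argument known to the present author.

Several ideas below are borrowed. The order of the argument, actor first and critic second, is that of Gosavi's sketch. The coordinatewise use of a maximum-norm contraction comes from the analysis of Q-Learning (Tsitsiklis 1994; Jaakkola et al. 1994). Treating decaying exploration as a vanishing error comes from Singh et al. (2000). Lemma 1 is a variant of the deterministic convergence results built on the noise condition of Kushner and Clark (1978); see Kulkarni and Horn (1996) and Wang et al. (1996). The contribution here is to express the separation of timescales as a condition of this same type, so that the one lemma carries the whole proof.

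## 3 BOUNDED ACTOR-CRITIC

The tables start from fixed values, usually zero. The learning rates $\alpha^k(i,a)$ and $\beta^k(i)$ may be any nonnegative functions of the history $\mathscr F^k$. This includes rates indexed by $k$ and rates indexed by visit counts. The rates actually used in iteration $k$ are written $\alpha^k=\alpha^k(s_k,u_k)$ and $\beta^k=\beta^k(s_k)$. Each iteration has three steps.

- **Action selection.** An action is greedy if it maximizes $P^k(s_k,\cdot)$. One greedy action, with ties broken arbitrarily, receives probability $1-\varepsilon^k$, and the remaining actions share $\varepsilon^k$ equally. (A sole action receives probability 1.) After $u_k$ and $s_{k+1}$ are drawn, the TD-error is
$$\delta^k=r(s_k,u_k,s_{k+1})+\lambda V^k(s_{k+1})-V^k(s_k).$$
- **Actor's update.** With $\hat\alpha^k(i,a)=\alpha^kI(s_k=i,u_k=a)$,
$$P^{k+1}(i,a)=\big(1-\hat\alpha^k(i,a)\big)P^k(i,a)+\hat\alpha^k(i,a)\,\delta^k. \tag{2}$$
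- **Critic's update.** With $\hat\beta^k(i)=\beta^kI(s_k=i)$,
$$V^{k+1}(i)=V^k(i)+\hat\beta^k(i)\,\delta^k. \tag{3}$$

These are updates (3) and (4) of Gosavi (2020). The policy delivered at iteration $k$ selects a maximizer of $P^k(i,\cdot)$ in each state $i$.

## 4 A SMALL-SCALE EXAMPLE

The following example is not needed for the proof. It explains why the theorem requires a hypothesis linking the learning rates to the exploration. Consider one state and two actions, with rewards $-1$ for action 1 and $-2$ for action 2. Let $0<\lambda<1$, and start both tables at zero.

**Proposition 1** Let $\alpha^k,\beta^k\in[0,1]$ be deterministic, tend to zero, and have divergent sums. Let $\varepsilon^k\in(0,1)$ be deterministic with $\sum_k(\alpha^k+\beta^k)\varepsilon^k<\infty$. Then, with positive probability, the inferior action 2 is the only greedy action for all large $k$.

*Proof.* Put $y^k=2+(1-\lambda)V^k$. Then $\delta^k=I(u_k=1)-y^k$ and $y^{k+1}=y^k+(1-\lambda)\beta^k\delta^k$. So $y^k$ starts at 2 and stays in $[0,2]$. The TD-errors of action 1, and hence $P^k(1)$, lie in $[-1,1]$.

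If action 1 is chosen repeatedly at the start, then $y^k>1$, and $P^k(1)$ reaches some value $-c<0$. If action 2 is chosen from then on, $y^k$ and $P^k(2)$ tend to zero. Thus some history of positive probability leads to a time $K$ with

$$P^K(1)=-c,\qquad P^K(2)\ge-\tfrac c2,\qquad y^K\le\tfrac c4,\qquad \sum_{k\ge K}(\alpha^k+\beta^k)\varepsilon^k<\tfrac c8 .$$

By Markov's inequality, with positive conditional probability the sum of $\alpha^k+\beta^k$ over the non-greedy iterations $k\ge K$ is below $c/8$. On this event, suppose action 2 has been the only greedy action in iterations $K,\dots,n-1$. Then $y^k\le c/4+c/8<c/2$ throughout these iterations, so $P^n(2)\ge-c/2$. Meanwhile $P^n(1)\le-c+2c/8<-c/2$. Induction on $n$ completes the proof. □

The proposition applies to the rates $\alpha^k=(\log k)/k$ and $\beta^k=5/(k+10)$, $k\ge1$, of Gosavi (2020), with either geometric decay of $\varepsilon^k$ or $\varepsilon^k=1/(2k)$. In the latter case both actions are tried infinitely often and $\beta^k/\alpha^k\to0$. In the original analysis, it is the even distribution assumption that excludes this example.

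## 5 CONVERGENCE PROPERTIES

### 5.1 An Averaging Lemma

A real sequence $e^k$ will be called *negligible* relative to a nonnegative sequence $\gamma^k$ if, for every $\eta>0$,

$$\Big|\sum_{k=m}^{n}e^k\Big|\le\eta\Big(1+\sum_{k=m}^{n}\gamma^k\Big)\qquad\text{for all sufficiently large } m \text{ and all } n\ge m. \tag{4}$$

A sum of two negligible sequences is negligible. It is also immediate that $e^k$ is negligible in each of these cases:

- (a) $\sum_k e^k$ converges;
- (b) $e^k=\gamma^k\rho^k$ with $\rho^k\to0$;
- (c) $|e^k|$ is at most a constant times a nonnegative negligible sequence.

**Lemma 1** Let $\gamma^k\ge0$, $\gamma^k\to0$, and $\sum_k\gamma^k=\infty$. Suppose that

$$x^{k+1}=(1-\gamma^k)x^k+\gamma^ky^k+e^k,$$

where $y^k$ is bounded and $e^k$ is negligible relative to $\gamma^k$. Then $\limsup_k|x^k|\le\limsup_k|y^k|$.

*Proof.* Let $c=\limsup_k|y^k|$ and fix $\eta>0$. For large $k$, define

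$$t^k=\sup_{n\ge k}\ \sum_{l=k}^{n-1}(e^l-\eta\gamma^l),$$

where the empty sum is zero. By (4), $0\le t^k\le\eta$. Splitting off the first term gives $e^k+t^{k+1}\le\eta\gamma^k+t^k$. Hence $z^k=x^k+t^k$ satisfies, for large $k$,

$$z^{k+1}\le(1-\gamma^k)z^k+\gamma^k(y^k+\eta+t^k)\le(1-\gamma^k)z^k+\gamma^k(c+3\eta).$$

For a large fixed $m$, it follows that

$$z^{n}-c-3\eta\le(z^m-c-3\eta)\prod_{k=m}^{n-1}(1-\gamma^k)\longrightarrow0\quad\text{as } n\to\infty .$$

Since $x^n\le z^n$ and $\eta$ is arbitrary, $\limsup_n x^n\le c$. The same argument applies to $-x^n$. □

### 5.2 The Main Result

The following conditions are assumed to hold *wp1*.

**Condition A. Robbins-Monro conditions:** $\sum_k[(\alpha^k)^2+(\beta^k)^2]<\infty$, and $\sum_k\hat\alpha^k(i,a)=\sum_k\hat\beta^k(i)=\infty$ for every $(i,a)$.

**Condition B. Summed ratio condition:** For every $(i,a)$, the sequence $\beta^k$ is negligible relative to $\hat\alpha^k(i,a)$.

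**Condition C. Vanishing exploration:** $\varepsilon^k\to0$.

All three follow from the assumptions of Gosavi (2020), as Proposition 2 will show.

**Theorem 3** Under Conditions A–C, *wp1*, $V^k\to h^*$ and $P^k\to D_{h^*}$, and the policy delivered by the algorithm is optimal for all sufficiently large $k$.

*Proof.* Write $D^k=D_{V^k}$, so that $\mathsf E[\delta^k|\mathscr F^k,u_k]=D^k(s_k,u_k)$. All statements below hold *wp1*, and bounds may depend on the sample path.

**Boundedness:** Eventually $\beta^k\le1$. From then on, $V^{k+1}(s_k)$ is a convex combination of $V^k(s_k)$ and a number of magnitude at most $R+\lambda\|V^k\|$. So $\max\{\|V^k\|,R/(1-\lambda)\}$ is eventually nonincreasing, and $V^k$ is bounded. Every possible value of $\delta^k$ has magnitude at most $R+2\|V^k\|$. Hence $\delta^k$, $D^k$, and the conditional variances of $\delta^k$ are bounded as well.

**The Actor:** Fix $(i,a)$, and put $\gamma^k=\hat\alpha^k(i,a)$ and $x^k=P^k(i,a)-D^k(i,a)$. Since $\gamma^k=0$ unless $(s_k,u_k)=(i,a)$, Equation (2) gives

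$$x^{k+1}=(1-\gamma^k)x^k+\gamma^k\big[\delta^k-D^k(s_k,u_k)\big]+\big[D^k(i,a)-D^{k+1}(i,a)\big].$$

The second term has a convergent sum by Theorem 2, with $\mathscr G^k$ generated by $\mathscr F^k$ and $u_k$. It is therefore negligible by (a). By (1) and (3), the third term has magnitude at most $2\beta^k|\delta^k|$, so it is negligible by Condition B and (c). Lemma 1 with $y^k=0$ yields $x^k\to0$. Thus

$$\|P^k-D^k\|\to0. \tag{5}$$

**The Critic:** Put $\bar\delta^k=\mathsf E[\delta^k|\mathscr F^k]$ and $\rho^k=\bar\delta^k-\max_aD^k(s_k,a)$. A greedy action maximizes $D^k(s_k,\cdot)$ to within $2\|P^k-D^k\|$. A non-greedy action is chosen with probability at most $\varepsilon^k$. Hence, by (5) and Condition C,

$$|\rho^k|\le2\|P^k-D^k\|+2\varepsilon^k\|D^k\|\to0.$$

Now fix $i$, and put $\gamma^k=\hat\beta^k(i)$ and $x^k=V^k(i)-h^*(i)$. Since $\max_aD^k(i,a)=TV^k(i)-V^k(i)$, Equation (3) gives

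$$x^{k+1}=(1-\gamma^k)x^k+\gamma^k\big[TV^k(i)-h^*(i)\big]+\gamma^k(\delta^k-\bar\delta^k)+\gamma^k\rho^k.$$

The third term is negligible by (a) and Theorem 2, with $\mathscr G^k=\mathscr F^k$. The fourth is negligible by (b). Let $L=\limsup_k\|V^k-h^*\|$, which is finite. Lemma 1, together with (1) and $Th^*=h^*$, yields

$$\limsup_k|V^k(i)-h^*(i)|\le\limsup_k|TV^k(i)-Th^*(i)|\le\lambda L .$$

Maximizing over the finitely many states gives $L\le\lambda L$, so $L=0$.

**The Policy:** By (1) and (5), $P^k\to D_{h^*}$. There are finitely many state-action pairs, so for large $k$ every maximizer of $P^k(i,\cdot)$ also maximizes $D_{h^*}(i,\cdot)$, in every state $i$. Theorem 1 completes the proof. □

### 5.3 Relation to the Original Assumptions

Condition C is part of the definition of ε-greedy selection in Gosavi (2020). Condition 4 of that paper requires:

- square-summable learning rates with divergent sums;
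- $\beta^k(j)/\alpha^k(i,a)\to0$ for all $j$ and $(i,a)$;
- Borkar's ideal tapering and even distribution assumptions.

Borkar's assumptions are written out in Bhatnagar et al. (2023, Assumptions 1 and 2). Even distribution says that, *wp1*, the following hold on each timescale.

- (E1) Every table entry is updated with positive lower frequency.
- (E2) For $x>0$, let the *window* starting at $m$ be the shortest stretch of iterations from $m$ over which the rates used add up to at least $x$. For any two entries, the ratio of the total rates they receive in this window has a finite limit as $m\to\infty$.

**Proposition 2** Condition 4 of Gosavi (2020) implies Conditions A and B. Hence Theorem 3 above contains Theorem 3 of that paper.

*Proof.* There are finitely many entries, so the rates actually used are square-summable and satisfy $\beta^k/\alpha^k\to0$. Take $x=1$. Every late window has total rate between 1 and 2. By (E2), every entry receives at least some fixed $c>0$ of this total. Summing over disjoint windows gives the divergent sums in Condition A.

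Next, cut a late stretch $[m,n]$ into $q$ complete windows of the actor's timescale and at most one incomplete window. Then

$$\sum_{k=m}^n\alpha^k\le2(q+1)\le2+\frac2c\sum_{k=m}^n\hat\alpha^k(i,a).$$

Multiplying by $\sup_{k\ge m}\beta^k/\alpha^k$, which tends to zero, gives Condition B. □

Some statements of (E2) measure the windows by the nominal rate at time $k$, rather than the rate at the current visit count. Under (E1) and ideal tapering, these two rates agree up to a bounded factor, so only the constants above change.

The weakening of the hypotheses is substantial. By Theorem 3, a non-optimal action is eventually chosen only through exploration, so its frequency is zero when $\varepsilon^k\to0$. Taken literally, then, the original assumptions, which include (E1), can hold only if every action is optimal. Conditions A–C have no such limitation.

**Proposition 3** Suppose that $\varepsilon^k\to0$.

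1. There is a rule for the learning rates under which Conditions A and B hold whenever every state-action pair is tried infinitely often.
2. Let every state be reachable from every other under some choice of actions, and put $H=|\mathscr S|$. Let $\alpha^k,\beta^k,\varepsilon^k$ be deterministic and eventually positive and nonincreasing, with $\alpha^k$ and $\beta^k$ square-summable. Then Conditions A and B hold if
$$\sum_k\beta^k(\varepsilon^k)^H=\infty\qquad\text{and}\qquad\frac{\beta^k}{\alpha^k(\varepsilon^k)^H}\to0 .$$

*Proof.* **Part 1:** Divide the iterations into rounds, each ending as soon as every pair has been tried in it. In round $t\ge1$, use the actor rate $t^{-2/3}l^{-2}$ at the $l$th visit to a pair within that round. Likewise, use the critic rate $t^{-1}l^{-2}$ at the $l$th visit to a state. These rates are square-summable. In round $t$, each pair receives at least $t^{-2/3}$, and each state receives between $1/t$ and $2/t$. This gives Condition A. A stretch $[m,n]$ starting in round $t$ has at most two incomplete rounds, so

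$$\sum_{k=m}^n\beta^k\le2|\mathscr S|\Big(\frac2t+t^{-1/3}\sum_{k=m}^n\hat\alpha^k(i,a)\Big).$$

This gives Condition B.

**Part 2:** Fix $(i,a)$. Let $J_t$ indicate that this pair is tried in block $t$, which consists of iterations $tH,\dots,(t+1)H-1$. State $i$ is reachable in at most $H-1$ transitions, and eventually every action has probability at least $\varepsilon^k/|\mathscr A|$. So $\mathsf E[J_t|\mathscr F^{tH}]\ge c\,(\varepsilon^{(t+1)H})^H$ for some $c>0$ and all large $t$.

Let $\gamma$ stand for $\alpha$ or $\beta$. The sum of $\gamma^k$ over the visits to the pair in a late block $t$ is at least $\gamma^{(t+1)H}J_t$. By monotonicity, the conditional mean of this lower bound is at least $c/H$ times the sum of $\gamma^k(\varepsilon^k)^H$ over block $t+1$. Its deviations from that mean have a convergent sum, by Theorem 2. Summing over the blocks inside $[m,n]$ gives, for large $m$,

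$$\sum_{k=m}^n\gamma^kI(s_k=i,u_k=a)\ge\frac cH\sum_{k=m}^n\gamma^k(\varepsilon^k)^H-1 .$$

Here the final 1 absorbs the deviations and at most $2H$ vanishing boundary terms. The two choices of $\gamma$ yield Conditions A and B. □

For example, Part 2 covers the original rates $\alpha^k=(\log k)/k$ and $\beta^k=5/(k+10)$ when $\varepsilon^k=1/\log\log k$ for large $k$.

## 6 CONCLUSIONS

The convergence of the bounded AC under ε-greedy selection was reduced to two applications of a scalar averaging lemma. The result contains the theorem of Gosavi (2020), identifies the limits of both tables, and allows non-optimal actions to be tried with vanishing frequency. Section 4 shows that infinite exploration and the pointwise ratio condition do not suffice by themselves. Whether Condition B can be relaxed for particular learning rates based on visit counts is left for future work.
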